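\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}

\title{Carbon Emission Control With Correlated Noises:\\ Smooth Fit Fails Exactly at Correlation One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model of Chen, Dong, Huang and Liang, in which a company abates emissions at quadratic cost and irreversibly buys allowances at a geometric Brownian price whose drift exceeds the discount rate. They obtain a $C^{2,1}$ solution of the Hamilton--Jacobi--Bellman (HJB) variational inequality when the price and emission noises are independent. We allow a correlation $\rho\in[-1,1]$. For all positive values of the other parameters and every horizon, we prove that the value function is $C^{2,1}$ if and only if $\rho<1$. In particular it is $C^{2,1}$ in the degenerate case $\rho=-1$. For $\rho=1$, although the problem is convex, the marginal cost has a kink on the free boundary at every time sufficiently close to maturity. At each such time, the local $C^\alpha$ seminorm of the second derivative in the emission variable has exact order $(1-\rho)^{-\alpha}$ as $\rho\uparrow1$, for every $\alpha\in(0,1]$.
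\end{abstract}

\section{Introduction}

A company in an emission trading scheme knows neither its future emissions nor the future price of allowances. The two risks often have a common cause. A cold winter or a rise in industrial output increases both the company's emissions and the market's demand for allowances. It is therefore natural to ask how much correlation the mathematical theory of optimal compliance can tolerate.

Because purchases are irreversible, this is a question about singular stochastic control, and in particular about the principle of smooth fit, which asserts that second derivatives of the value function are continuous across the free boundary. Soner and Shreve \cite{SS1,SS2} establish the principle for convex problems with nondegenerate noise. Federico and Pham \cite{FP} prove it for a mixed derivative in a degenerate investment model, and recent results include \cite{CQ,FFRR}. On the negative side, Guo and Tomecek \cite{GT} give examples in which the controlled variable carries no noise, and De Angelis et al.\ \cite{DFM} show that smooth fit fails in a nonconvex purchasing problem. In optimal stopping, De Angelis and Peskir \cite{DP} derive smooth fit from probabilistic regularity of the boundary. It is also known that the time derivative in a parabolic obstacle problem need not be continuous \cite{BDM}. For the Kolmogorov obstacle problem, which has the type of degeneracy met below, Frentz et al.\ \cite{FNPP} obtain the optimal intrinsic regularity, and Bowman \cite{Bo} uses Bernstein's method to prove Lipschitz continuity in the transport variable. Nystr\"om \cite{Ny} and Jeon et al.\ \cite{JKO} study the smoothness of its free boundary. Carmona et al.\ \cite{CDET} find a different singularity of degenerate emission models, located at the terminal time itself.

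Recently, Chen, Dong, Huang and Liang \cite{CDHL} introduced a model in which the company abates and buys allowances continuously in time. For independent noises, they obtain a unique $C^{2,1}$ solution of the HJB variational inequality, and their verification theorem uses this regularity. In this paper we determine exactly how far that regularity extends in the correlation $\rho$, keeping their costs and their assumptions on the coefficients. It holds for $-1\le\rho<1$ (Theorem \ref{thm:exist}). It fails for $\rho=1$: at every time sufficiently close to maturity, there is a state at which the value function is not twice differentiable in the emission variable (Theorem \ref{thm:kink}). At these times we also prove matching lower and upper bounds on the loss of regularity as $\rho\uparrow1$ (Theorem \ref{thm:rate}). The free boundary itself is locally Lipschitz, uniformly in $\rho$ (Theorem \ref{thm:lip}).

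For a degenerate obstacle problem whose data may be chosen freely, a kink is not hard to arrange. Here the data are those of \cite{CDHL}, and the kink is forced for every admissible choice of the parameters. The problem is convex, the controlled variable has positive volatility, and the equally degenerate case $\rho=-1$ is regular. The cause is geometric. When $\rho=1$, the noise moves the state along a fixed direction, and near maturity the free boundary must touch a line in this direction from one side. We show that at the touching point the purchase region recedes from the state as maturity approaches. A company in that state is indifferent to buying one more allowance, yet it does not return to the purchase region for a positive time. The main work is to prove the sign of this relative velocity.

The paper has the following structure. Section \ref{sec:pre} formulates the problem. Section \ref{sec:exist} gives estimates for a penalized equation and proves regularity for $\rho<1$. Section \ref{sec:fail} contains the lower bounds. We take only the model from \cite{CDHL}; the proofs do not use its theorems.

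\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}
As in \cite{CDHL}, let $\sigma,\nu,m,r,T$ be positive constants, and assume that
\[\lambda:=\mu-r>0 .\]
Let $W^1,W^2$ be independent Brownian motions with their usual filtration. For $\rho\in[-1,1]$ put $\eps=\nu\sqrt{1-\rho^2}$. The allowance price $S$ and the excess emission $X$ satisfy
\[dS_\theta=S_\theta(\mu\, d\theta+\sigma\, dW^1_\theta),\qquad
dX_\theta=-a_\theta\, d\theta-db_\theta+\rho\nu\, dW^1_\theta+\eps\, dW^2_\theta,\]
with $S_0=s$ and $X_{0-}=x$. The abatement rate $a\ge0$ is progressively measurable. The cumulative purchase $b$ is adapted, nondecreasing and right continuous, with $b_{0-}=0$. Throughout, $t\in[0,T]$ denotes the \emph{time to maturity}, and the value function is
\[p(x,s,t)=\inf_{a,b}\E\Big[e^{-rt}S_tX_t^++\int_{[0,t]}e^{-r\theta}S_\theta\, db_\theta+\int_0^te^{-r\theta}\frac m2a_\theta^2\,d\theta\Big].\]
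The model of \cite{CDHL} is the case $\rho=0$.

\medskip\noindent\textbf{Notation.} The letters $C$ and $c$ stand for positive constants that may change at each occurrence. They may depend on $\sigma,\nu,m,r,\mu,T$ and on other quantities that we indicate. Unless stated otherwise, they do not depend on $\rho$ or on the penalty parameter $n$.

\subsection{HJB Variational Inequality}
Set $y=\log(s/m)$, $u(x,y,t)=p(x,s,t)/s$, $z=(x,y,t)$, $Q=\R^2\times(0,T]$ and $\gamma=\mu+\sigma^2/2$. The directions of the two noises are
\[D_1=\rho\nu\,\partial_x+\sigma\,\partial_y,\qquad D_2=\eps\,\partial_x,\qquad D=(D_1,D_2).\]
Since $\rho D_1+\sqrt{1-\rho^2}\,D_2=\nu\partial_x+\rho\sigma\partial_y$, we have
\begin{equation}\label{eq:dir}
|\nu\phi_x+\rho\sigma\phi_y|\le|D\phi| .
\end{equation}
Define
\[\cL\phi=\phi_t-\tfrac12(D_1^2+D_2^2)\phi-\rho\nu\sigma\phi_x-\gamma\phi_y,\qquad
\cA[\phi]=\cL\phi-\lambda\phi+\tfrac12e^y\phi_x^2 .\]
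In these variables the HJB variational inequality is
\begin{equation}\label{eq:hjb}
\max\{\cA[\phi],\ \phi_x-1\}=0\ \text{ in }Q,\qquad \phi(x,y,0)=x^+ .
\end{equation}

\begin{definition}
A \emph{classical solution} is a function $\phi\in C(\bar Q)\cap C^{2,1}(Q)$ that satisfies \eqref{eq:hjb}, $\phi_x\ge0$, and $0\le\phi\le C(1+x^+)(1+e^{ky})$ for some $C,k>0$.
\end{definition}
This class contains the uniqueness class of \cite{CDHL}. To localize, we use $\Psi=e^{\Lambda t}(1+x^2+e^{2y}+e^{-2y})$, with $\Lambda$ fixed so large that, for all $\rho$,
\begin{equation}\label{eq:Psi}
\cL\Psi-e^y|\Psi_x|\ge(1+2\lambda)\Psi .
\end{equation}

\section{Existence of a Classical Solution for $\rho<1$}\label{sec:exist}

\subsection{The Penalized Equation}
For $|\rho|<1$ and an integer $n\ge2$, we approximate $u_x$ by the solution of
\begin{equation}\label{eq:pen}
\cL V+e^yVV_x=f(V):=\lambda(V-V^n)\ \text{ in }Q,\qquad V(x,y,0)=\frac1{1+e^{-nx}} .
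\end{equation}
This penalty is borrowed from Berestycki, Brunet and Penington \cite{BBP}. We write
\[q=V_x,\qquad w=1-V,\qquad \kappa=e^yq-f'(V),\qquad
\cH\phi=\cL\phi+e^yV\phi_x,\qquad \cN=\cH+\kappa .\]
We shall often use the rules $\cH g(\phi)=g'\cH\phi-\frac12g''|D\phi|^2$ and $\cH(\phi\psi)=\phi\cH\psi+\psi\cH\phi-D\phi\cdot D\psi$. Differentiating \eqref{eq:pen} gives
\begin{equation}\label{eq:lin}
\cN q=0,\qquad \cN V_t=0,\qquad \cN V_y=-e^yVq .
\end{equation}

\begin{lemma}
Problem \eqref{eq:pen} has a solution $V\in C^\infty(\bar Q)$ with $0<V<1$, $0<q\le ne^{\lambda t}$ and $-V\le V_y\le0$. In particular $\kappa\ge-\lambda+\lambda nV^{n-1}$.
\end{lemma}
\begin{proof}
Replace $e^y$ by $E(y)=e^y/(1+e^y/N)$, which satisfies $0\le E'\le E$. The new problem has a smooth solution with values in $[0,1]$ and bounded derivatives \cite[Chapter V]{LSU}. For its linearization $\cN$,
\[\cN q=0,\qquad \cN V_y=-E'Vq,\qquad \cN(V+V_y)=(E-E')Vq+\lambda(n-1)V^n .\]
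The linear maximum principle gives first $q\ge0$, and then $q\le ne^{\lambda t}$ and $-V\le V_y\le 0$. Let $N\to\infty$ along a subsequence, using local Schauder estimates. The strict inequalities follow from the strong maximum principle.
\end{proof}

We use the maximum principle in the following form. Suppose that $\phi$ is smooth, is bounded above by a multiple of $1+|x|$, is nonpositive at $t=0$, and satisfies $\cH\phi\le2\lambda\phi$ wherever $\phi>0$. Then $\phi\le0$, because by \eqref{eq:Psi} the function $e^{-2\lambda t}(\phi-\eta\Psi)$ has no positive maximum for any $\eta>0$. The differential inequality holds in particular if $\cN\phi\le0$ wherever $\phi>0$.

We also use the diffusion $\hat z_\theta=(\hat X_\theta,\hat Y_\theta,t-\theta)$ that starts from $z$ and solves
\[d\hat X=(\rho\nu\sigma-e^{\hat Y}V(\hat z))\,d\theta+\rho\nu\, dW^1+\eps\, dW^2,\qquad d\hat Y=\gamma\, d\theta+\sigma\, dW^1 .\]
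It\^o's formula reads $d\phi(\hat z_\theta)=-\cH\phi\,d\theta+D\phi\cdot dW$. Hence, for stopping times $\vartheta\le t$,
\begin{equation}\label{eq:FK}
q(z)=\E\big[e^{-\int_0^\vartheta\kappa\, d\theta}q(\hat z_\vartheta)\big],\qquad
\E w(\hat z_\vartheta)=w(z)+\E\int_0^\vartheta f(V)\,d\theta,\qquad 0\le f\le\lambda .
\end{equation}
Moreover,
\begin{equation}\label{eq:dec}
\hat X_\theta=x-\theta e^y+I_\theta+\int_0^\theta e^{\hat Y}w\,d\theta',\qquad
I_\theta:=\rho\nu\sigma\theta+\rho\nu W^1_\theta+\eps W^2_\theta-\int_0^\theta(e^{\hat Y}-e^y)\,d\theta' .
\end{equation}

\begin{lemma}\label{lem:apriori}
Let $\tau=t+n^{-2}$ and $R=xq+V_y$. In $Q$ we have
\begin{gather}
q\le C\tau^{-1/2},\qquad |V_y|\le Ce^y\tau^{1/2},\qquad V\le Ce^x,\label{eq:grad}\\
|R|\le C(\sqrt\tau\,q)^{19/20}.\label{eq:R}
\end{gather}
For every compact $K\subset Q$ and every $\eta>0$,
\begin{equation}\label{eq:pos}
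|DV|^2\le C(K)\,q\quad\text{and}\quad w\le C(K,\eta)\,q+\eta\qquad\text{on }K .
\end{equation}
Finally, $w\to0$ as $x\to\infty$, uniformly in $n,\rho$ and locally uniformly in $(y,t)$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} By \eqref{eq:dir} and $|V_y|\le1$, we have $\frac12\nu^2q^2\le|DV|^2+\sigma^2$. Also $\cH q^2\le2\lambda q^2$ and $\cH V^2\le2\lambda V^2-|DV|^2$. Thus $Z=\frac12\nu^2\tau q^2+V^2$ satisfies $\cH Z\le2\lambda Z+\sigma^2$, and $Z\le C$ at $t=0$. This proves the first bound in \eqref{eq:grad}. The other two follow by comparing $-V_y$ with $Ae^{At+y}\sqrt\tau$ and $V$ with $e^{At+x}$, for a large constant $A$.

\textbf{Step 2.} The terms containing $e^y$ cancel in $\cN R$, leaving
\[\cN R=-\rho\nu\sigma q-Dx\cdot Dq,\qquad\text{so that}\qquad|\cN R|\le\nu\sigma q+\nu|Dq| .\]
Let $\iota=19/20$ and $\Theta=Ae^{\lambda t}(\sqrt\tau q)^\iota$. By Step 1, $\Theta\ge cA\sqrt\tau q$. Since $\kappa\ge-\lambda$,
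\[\cN\Theta\ge\Theta\Big(\frac\iota{2\tau}+\frac{\iota(1-\iota)}2\frac{|Dq|^2}{q^2}\Big)\ge cA\big(\tau^{-1/2}q+|Dq|\big)\ge|\cN R|\]
for large $A$. At $t=0$ we have $\sqrt\tau q\le e^{-n|x|}$ and $|R|=n|x|\sqrt\tau q\le\Theta$, again for large $A$. The maximum principle gives \eqref{eq:R}, and the first bound in \eqref{eq:pos} follows.

\textbf{Step 3.} The function $f(V)/(Vw)=\lambda(1+V+\dots+V^{n-2})$ is nondecreasing in $V$. Hence $(1-2V)f-Vwf'\le0$, and
\[\cN(Vw)\le|DV|^2+e^yq .\]
Let $\phi=k(Vw-\eta\Psi)-q$ with $0<k\le1$. At $t=0$ we have $q=nVw$, so $\phi\le0$. Where $\phi>0$, we have $q<k$ and $\Psi<1/\eta$, so \eqref{eq:R} gives $|DV|^2+e^yq\le C(\eta)k$. Therefore $\cN\phi\le k(C(\eta)k-\eta)\le0$ there, if $k=k(\eta)$ is small. We conclude that
\begin{equation}\label{eq:Vw}
Vw\le q/k(\eta)+\eta\Psi\quad\text{in }Q .
\end{equation}
By \eqref{eq:FK} and \eqref{eq:dec}, $V(z)\ge\E V(\hat z_t)$ and $\hat X_t\ge x-te^y+I_t$. This proves the last assertion of the lemma. It also gives $V(z)\ge\frac12\PP(x-te^y+I_t>0)$. This probability is positive for every $(z,\rho)\in Q\times[-1,1]$, because the event is a nonempty open set of Brownian paths. It is lower semicontinuous in $(z,\rho)$ by Fatou's lemma. Thus $V\ge c(K)$ on $K$, and \eqref{eq:Vw} yields the second bound in \eqref{eq:pos}.
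\end{proof}

\begin{lemma}\label{lem:equi}
On compact subsets of $Q$, the functions $V$ and $DV$ are bounded and equicontinuous, uniformly in $n$ and $\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq:grad}, $V_x$ and $V_y$ are locally bounded. For fixed $(x,y)$, the function
\[(\omega_1,\omega_2,t)\mapsto V(x+\rho\nu\omega_1+\eps\omega_2,\ y+\sigma\omega_1,\ t)\]
therefore solves the heat equation with a locally bounded right side. Interior $W^{2,1}_p$ estimates give uniform local H\"older bounds for this function and its $\omega$-gradient. Hence $V$ is equicontinuous. They also show that $D_iV$ is uniformly approximated by difference quotients of $V$, so it is equicontinuous too.
\end{proof}

The next lemma is a local maximum principle with a barrier of Keller--Osserman type. Call a smooth function $\chi$ a \emph{$\Gamma$-cutoff at} $z_0=(x_0,y_0,t_0)\in Q$ if $\chi(z_0)=1$, $\chi\le1$ for $t\le t_0$, the set $\cO=\{\chi>0,\ t\le t_0\}$ is relatively compact in $Q$, and $|\cH\chi|+|D\chi|^2\le\Gamma$ in $\cO$. The basic example, for $0<h<t_0$, is
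\begin{equation}\label{eq:cut}
\chi=1-\big(|x-x_0|^2+|y-y_0|^2+t_0-t\big)/h .
\end{equation}

\begin{lemma}\label{lem:local}
Let $\chi$ be a $\Gamma$-cutoff at $z_0$.
\begin{enumerate}
\item[(i)] If $Z$ is smooth, $\Gamma'\ge0$, and $\cN Z\le-(3\Gamma+\lambda)(1+Z)^2+\Gamma'V^{n-1}$ in $\cO\cap\{Z>0\}$, then $Z(z_0)\le\Gamma'/(\lambda n)$.
\item[(ii)] If $16(3\Gamma+\lambda)w\le\lambda$ and $e^yqw\le\lambda/4$ in $\cO$, then $w(z_0)\le6/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $Z(z_0)>0$, and let $\psi=\chi^{-2}-1\ge0$. At a maximum point of $Z-\psi$ in $\cO$ we have $Z\ge Z(z_0)+\psi$ and
\[\cH Z\ge\cH\psi=-2\chi^{-3}\cH\chi-3\chi^{-4}|D\chi|^2\ge-3\Gamma(1+Z)^2 .\]
Since $\kappa\ge-\lambda+\lambda nV^{n-1}$, the hypothesis gives $\lambda nV^{n-1}Z\le\Gamma'V^{n-1}$ at that point.

(ii) We have $nwV^{n-1}\le\frac12+5V^{n-1}$, because $nwV^{n-1}\le nwe^{-nw/2}\le\frac12$ when $nw\ge5$. Thus
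\begin{equation}\label{eq:Nw}
\cN w=e^yqw-\lambda(1-V^n-nwV^{n-1})\le e^yqw-\frac\lambda2+6\lambda V^{n-1}.
\end{equation}
Now apply (i) to $Z=16(3\Gamma+\lambda)w/\lambda\le1$.
\end{proof}

We combine this lemma with Bernstein's method. Let $M=\big(\sum_{i,j}(D_iD_jV)^2\big)^{1/2}$. From \eqref{eq:lin},
\begin{equation}\label{eq:bern}
\cN|DV|^2\le-M^2+\lambda|DV|^2+2\sigma e^yq|DV| .
\end{equation}
The use of the term $Bw$ in the next proof follows Caffarelli's argument for directional monotonicity \cite{Ca}.

\begin{lemma}\label{lem:second}
On each compact $K\subset Q$,
\[|V_t|+|V_y|\le C(K)(q+1/n),\qquad \eps^2|V_{xx}|\le C(K).\]
\end{lemma}
\begin{proof}
For $z_0\in K$ use \eqref{eq:cut} with $h=\frac12\min_Kt$. Then $\Gamma\le C(K)$, and all the sets $\cO$ lie in one compact set $K'\subset Q$. Let $F$ be one of the functions $\pm V_t$, $\pm V_y$ and $\pm\eps^2V_{xx}-2f(V)$. On $K'$,
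\[F\le M+C_1,\qquad \cN F\le C_1(1+M),\qquad \cN|DV|^2\le-M^2+C_1,\]
with $C_1=C_1(K)$. For the last choice of $F$, the bound on $\cN F$ follows from
\[\cN V_{xx}=f''q^2-2e^yqV_{xx},\qquad \cN f(V)=e^yqf+\tfrac12|f''||DV|^2,\]
together with $\eps q\le|DV|$ and $\eps^2|V_{xx}|\le M$.

Set $Z=F+A|DV|^2+Bw-Ltq$. Choose $A$ so that
\[C_1(1+M)+(3\Gamma+\lambda)(M+C_1+2)^2\le A(M^2+1)\quad\text{for all }M\ge0,\]
and then $B=2A(1+C_1)/\lambda$. By \eqref{eq:pos}, we can choose $L$ so that $A|DV|^2+Bw-Ltq\le1$ and $Be^y\le L$ on $K'$. Then $1+Z\le M+C_1+2$. Using \eqref{eq:Nw} and $\cN(tq)=q$, we see that Lemma \ref{lem:local}(i) applies with $\Gamma'=6\lambda B$. Hence $F\le LTq+6B/n$ at $z_0$.
\end{proof}

\subsection{The Limit of $V$}

\begin{lemma}\label{lem:limit}
Let $\rho\in[-1,1]$. Then $u\in C(\bar Q)$, and $v=u_x$ exists in $Q$. Along any sequence of parameters $n_j\to\infty$, $\rho_j\to\rho$ with $|\rho_j|<1$, we have $V\to v$ and $DV\to Dv$ locally uniformly in $Q$. Every classical solution of \eqref{eq:hjb} equals $u$.
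\end{lemma}
\begin{proof}
\textbf{Step 1.} Put $U=\int_{-\infty}^xV\,dx'$. By \eqref{eq:grad} and interior Schauder estimates, the derivatives of $V$ are $O(e^x)$ as $x\to-\infty$, for fixed $n,\rho$ and locally uniformly in $(y,t)$. So we may integrate \eqref{eq:pen}, and
\begin{equation}\label{eq:U}
\cA[U]=-\lambda\int_{-\infty}^xV^n\,dx',\qquad 0\le U\le x^++C,\qquad 0\le U(x,y,0)-x^+\le\frac1n .
\end{equation}
Let $\phi$ be $U$ or a classical solution, and let $Y=\log(S/m)$. For any control of finite cost, It\^o's formula gives, up to a local martingale,
\begin{equation}\label{eq:ito}
d\big(e^{-r\theta}S\phi(X,Y,t-\theta)\big)+e^{-r\theta}\Big(\frac m2a^2d\theta+S\phi_x\,db\Big)
=e^{-r\theta}\Big(\frac m2(a-e^Y\phi_x)^2-S\cA[\phi]\Big)d\theta .
\end{equation}
At a jump of $b$, $\phi_x$ stands for its average over the jump. The process $X$ is bounded above by the uncontrolled process, so $\sup_\theta S\phi$ is integrable and we may take expectations after localization. Since $\cA[\phi]\le0$ and $\phi_x\le1$, we get $U\le u+e^{\lambda T}/n$, and $\phi\le u$ for every classical solution.

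\textbf{Step 2.} Fix $\delta\in(0,1)$. Since $V$ increases strictly from $0$ to $1$, the set $\{V=1-\delta\}$ is a continuous graph $x=\beta_\delta(y,t)$. Take $a=e^YV$, and let $b$ be the minimal purchase that keeps $X_\theta\le\beta_\delta(Y_\theta,t-\theta)$. This control exists by pathwise Picard iteration with the Skorokhod map, because $V$ is Lipschitz in $x$. Purchases occur only where $V\ge1-\delta$, and $\cA[U]\ge-\lambda(1-\delta)^{n-1}U$ along the path. Thus \eqref{eq:ito} gives
\[U\ge(1-\delta)u-C(1+x^+)(1-\delta)^{n-1}.\]
So $U-u\to0$ as $n\to\infty$, locally uniformly in $\bar Q$ and uniformly in $|\rho|<1$. Using the same controls for two correlations $\rho,\rho'\in[-1,1]$ shows that the corresponding functions $u$ differ by at most $C(|\rho-\rho'|+|\eps-\eps'|)$. Hence $U\to u$ along $(n_j,\rho_j)$. Lemma \ref{lem:equi} then gives the convergence of $V$ and $DV$.

\textbf{Step 3.} Let $\phi$ be a classical solution, and suppose that $\phi<u$ somewhere. For a small $\delta>0$ and all small $\eta>0$, the function $e^{-\lambda t}((1-\delta)u-\phi-\eta\Psi)$ has a positive maximum, attained only in a compact subset of $Q$. The maximum points of $e^{-\lambda t}((1-\delta)U-\phi-\eta\Psi)$ approach this set as $j\to\infty$. At those points,
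\[\phi_x=(1-\delta)V-\eta\Psi_x,\qquad\eta\Psi\le x^++C.\]
Either $x\ge0$ and $\Psi_x\ge0$, or $x<0$ and $\eta|\Psi_x|\le C\sqrt\eta$. So $\phi_x<1$ if $\eta$ is small, and then $\cA[\phi]=0$. Apply the operator $\cL-\lambda$ with correlation $\rho_j$ at the maximum point. Since $\phi\in C^{2,1}$, we obtain
\[0\le\tfrac12e^y\big(\phi_x^2-(1-\delta)V^2\big)-\eta(\cL-\lambda)\Psi+o(1)
\le\eta\big(e^y|\Psi_x|-(\cL-\lambda)\Psi\big)+o(1)\le-\eta+o(1),\]
a contradiction.
\end{proof}

A diagonal argument shows that $v$ depends continuously on $\rho\in[-1,1]$, locally uniformly in $Q$. The free boundary is
\[\beta(y,t)=\inf\{x:\ v(x,y,t)=1\},\qquad\text{so that}\qquad \{v=1\}=\{x\ge\beta(y,t)\}.\]

\begin{theorem}\label{thm:lip}
For $t>0$, the functions $v$ and $\beta$ are finite and locally Lipschitz, uniformly in $\rho\in[-1,1]$. In the sense of distributions,
\begin{equation}\label{eq:limit}
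\cA[u]=-\lambda\,(x-\beta(y,t))^+ .
\end{equation}
\end{theorem}
\begin{proof}
The bound $v\le Ce^x$ bounds $\beta$ from below. For the cutoff \eqref{eq:cut} with $h=t_0/2$, the constant $\Gamma$ does not depend on $x_0$. By Lemma \ref{lem:apriori}, Lemma \ref{lem:local}(ii) applies for large $x_0$, so $\beta$ is locally bounded above. By Lemma \ref{lem:second}, $v$ is locally Lipschitz, and locally
\[v\big(x+C|y'-y|+C|t'-t|,\,y',\,t'\big)\ge v(x,y,t).\]
Hence $\beta$ is locally Lipschitz. On $\{x<\beta\}$ we have $V^n\to0$. On $\{x>\beta\}$,
\[\lambda V^n=\lambda V-\cL V-\tfrac12e^y(V^2)_x\to\lambda\]
in distributions, and hence in $L^1_{\rm loc}$, since $V^n\le1$. As $V^n\le Ce^x$, we can pass to the limit in \eqref{eq:U}.
\end{proof}

\begin{theorem}\label{thm:exist}
If $-1\le\rho<1$, then $p$ is $C^{2,1}$ for $t>0$, and $u$ is the unique classical solution of \eqref{eq:hjb}.
\end{theorem}
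\begin{proof}
By Lemma \ref{lem:limit} and \eqref{eq:limit}, it is enough to show that $u\in C^{2,1}(Q)$. By Theorem \ref{thm:lip}, $(\cL-\lambda)u$ is locally Lipschitz. For $|\rho|<1$, Schauder theory finishes the proof. Now let $\rho=-1$.

\textbf{Step 1.} We show that $v_x$ and $v_y$ are continuous. Take $n_j\to\infty$ and negative $\rho_j\downarrow-1$, and let $g=V_y$. Then $q=(\sigma g-D_1V)/(|\rho_j|\nu)$. Since $V+g\ge0$ and $q\ge0$, the last equation in \eqref{eq:lin} can be written as
\[\cL g+e^yVg_x-f'(V)g+\frac{e^y}{|\rho_j|\nu}(V+g)^+(\sigma g-D_1V)^+=0 .\]
The coefficients converge locally uniformly in $\{v<1\}$. By stability \cite[Section 6]{CIL}, the upper and lower half-relaxed limits $\overline g\ge\underline g$ of $g$ are a viscosity subsolution and supersolution, in $\{v<1,\ t<T\}$, of
\begin{equation}\label{eq:g}
\cL g+e^yvg_x-\lambda g+\frac{e^y}\nu(v+g)^+(\sigma g-D_1v)^+=0 .
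\end{equation}
Both terms of $D_1V=\rho_j\nu q+\sigma g$ are nonpositive, so $\sigma|g|\le|D_1V|$. On $\{v=1\}$ the function $v$ is maximal, so $D_1v=0$ and $\overline g=\underline g=0$ there. Also $|\overline g|,|\underline g|\le\min(1,Ce^y\sqrt t)$.

Suppose that $\overline g>\underline g$ at a point with $t<T$. For small $\eta>0$, the function
\[e^{-2\lambda t}(\overline g-\underline g-\eta\Psi)-\frac{\eta}{T-t}\]
then has a positive maximum, attained only in a compact subset of $\{v<1,\ 0<t<T\}$. In \eqref{eq:g}, the diffusion matrix is constant, the drift is locally Lipschitz, and the last term is continuous and nondecreasing in $g$. By \eqref{eq:Psi}, $\overline g-\eta\Psi$ is again a subsolution. The standard doubling of variables \cite[proof of Theorem 8.2]{CIL}, which is local around the maximum points, excludes such a maximum. Hence $\overline g=\underline g$ for $t<T$, and $v_y$ is continuous there. Since $T$ is arbitrary, $v_y$ is continuous in $Q$. So is $v_x=(\sigma v_y-D_1v)/\nu$.

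\textbf{Step 2.} Since $\sigma u_y=D_1u+\nu v$, equation \eqref{eq:limit} shows that
\[u_t-\tfrac12D_1^2u-\frac\gamma\sigma D_1u-\lambda u\]
is locally Lipschitz. On each plane $x+\nu y/\sigma=\xi$, this is a uniformly parabolic equation in one space variable. Its interior Schauder estimates are locally uniform in $\xi$, and $u$ is continuous in $\xi$. Therefore $u_t$, $D_1u$ and $D_1^2u$ are jointly continuous. By Step 1, so are $u_{xx}=v_x$, $u_{xy}=v_y$ and $\sigma^2u_{yy}=D_1^2u+2\nu\sigma v_y-\nu^2v_x$.
\end{proof}

\section{Failure of Smooth Fit at $\rho=1$}\label{sec:fail}

Put
\[x_c=\nu/\sigma,\qquad J=[x_c/2,\,2x_c].\]
The identity
\begin{equation}\label{eq:D1}
D_1V=(\rho\nu-\sigma x)q+\sigma R
\end{equation}
and the bound \eqref{eq:R} suggest that, for $\rho$ near $1$, the noise hardly changes $V$ near $x=x_c$. In the lemmas of this section $0\le\rho<1$. A time is \emph{small} if it is below a threshold that depends only on $\sigma,\nu,r,\mu,T$.

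\subsection{Estimates Near Maturity}
We first show that $q$ is much smaller near the free boundary than \eqref{eq:grad} indicates. The reason is that the drift carries the state away from $x=x_c$, to a region where $DV$ controls $q$.

\begin{lemma}\label{lem:small}
Let $t$ be small, $n\ge1/t$, $te^y\in[x_c/4,4x_c]$ and $w(z)\le3t$. Then $x\ge te^y-C\sqrt t$. If moreover $x\le\frac{33}{32}x_c$, then $q(z)\le Ct^{9/20}$.
\end{lemma}
\begin{proof}
For $\theta\le t$ we have $\|e^{\hat Y_\theta}-e^y\|_{L^k}\le C(k)e^y\sqrt t$. Hence, whenever $te^y\le4x_c$,
\begin{equation}\label{eq:I}
\|I_\theta\|_{L^k}\le C(k)\sqrt t\qquad(\theta\le t,\ k\ge1).
\end{equation}
By \eqref{eq:FK}, $\E w(\hat z_\theta)^2\le\E w(\hat z_\theta)\le Ct$. Using $e^{\hat Y}w\le e^yw+|e^{\hat Y}-e^y|$ in \eqref{eq:dec}, we get
\begin{equation}\label{eq:L2}
\E|\hat X_\theta-x+\theta e^y|^2\le Ct .
\end{equation}
Since $w(\hat z_t)\ge\frac12$ when $\hat X_t\le0$, we have $\PP(\hat X_t>0)\ge\frac12$. Together with \eqref{eq:L2}, this proves the first assertion.

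Now let $x\le\frac{33}{32}x_c$ and $\theta\in[t/2,3t/4]$. Then $x-\theta e^y\le\frac{29}{32}x_c$, so the event $\{\hat X_\theta>\frac{30}{32}x_c\}$ has probability at most $Ct$. On this event we use $q(\hat z_\theta)\le Ct^{-1/2}$. On its complement, \eqref{eq:dir} and \eqref{eq:R} give, at $\hat z_\theta$,
\[\frac\nu{16}q\le(\nu-\rho\sigma\hat X_\theta)q\le|DV|+C(\sqrt t\,q)^{19/20},\]
and so $q\le C|DV|+Ct^{19/2}$ by Young's inequality. By \eqref{eq:FK}, $q(z)\le C\E q(\hat z_\theta)$. Averaging over $\theta$ yields
\begin{equation}\label{eq:avg}
q(z)\le\frac Ct\,\E\int_0^t|DV|(\hat z_\theta)\,d\theta+C\sqrt t .
\end{equation}
The function $\tilde w(x,y,t)=w+\lambda t$ is positive and bounded, and $\cH\tilde w=\lambda-f\ge0$. Thus $\cH\tilde w^{9/10}\ge c|DV|^2/\tilde w$. It\^o's formula gives
\[\E\int_0^t\frac{|DV|^2}{\tilde w}\,d\theta\le C\tilde w(z)^{9/10}\le Ct^{9/10},\qquad \E\int_0^t\tilde w\,d\theta\le Ct^2 .\]
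By the Cauchy--Schwarz inequality, the expectation in \eqref{eq:avg} is at most $Ct^{29/20}$.
\end{proof}

\begin{lemma}\label{lem:loc}
If $t$ is small and $te^y\in J$, then $|\beta(y,t)-te^y|\le t^{9/20}$.
\end{lemma}
\begin{proof}
The lower bound follows from Lemma \ref{lem:small} at $x=\beta(y,t)$, with $n$ large. For the upper bound, let $t_0e^{y_0}\in J$ and $x_0=t_0e^{y_0}+t_0^{9/20}$. The cutoff \eqref{eq:cut} with $h=t_0^2$ has $\Gamma\le Ct_0^{-2}$. For $z\in\cO$ we have $x-te^y\ge\frac23t_0^{9/20}$. By \eqref{eq:FK}, \eqref{eq:dec}, and \eqref{eq:I} with $k=60$,
\[w(z)\le\E w(\hat z_t)\le\PP\big(|I_t|>\tfrac13t_0^{9/20}\big)+\exp\big(-\tfrac13nt_0^{9/20}\big)\le Ct_0^3\]
for large $n$. Also $e^yq\le Ct_0^{-3/2}$ in $\cO$. Lemma \ref{lem:local}(ii) gives $w(z_0)\le6/n$, so $v(z_0)=1$.
\end{proof}

The abatement rate on the free boundary is $e^y$. The next lemma, which is the key estimate, implies that near $x=x_c$ and for $\rho$ near $1$ the speed $\beta_t$ falls short of this rate by at least $t^{-2/5}$.

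\begin{lemma}\label{lem:speed}
Let $t_0$ be small, $\eps\le t_0^{1/5}$ and $n\ge2/t_0$. Suppose that $|x_0-x_c|\le t_0^{1/5}$, $t_0e^{y_0}\in J$ and $w(z_0)\le t_0$. Then
\[V_t+\big(e^{y_0}-t_0^{-2/5}\big)V_x\ge-\frac{C}{n\,t_0^{6/5}}\qquad\text{at }z_0 .\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} Let $h=t_0^{6/5}$, $\tilde x=x-x_0+e^{y_0}(t_0-t)$, and
\[\chi=1-\frac{\tilde x^2+(y-y_0)^2+t_0-t}h-\frac{(V-V(z_0))^2}{t_0^2}.\]
In $\cO=\{\chi>0,\ t\le t_0\}$ we have
\[|x-x_c|\le Ct_0^{1/5},\qquad w\le2t_0\le3t,\qquad |e^yV-e^{y_0}|\le Ct_0^{-2/5}.\]
Thus Lemma \ref{lem:small} applies throughout $\cO$. Together with \eqref{eq:R}, it gives
\[q\le Ct_0^{9/20},\qquad|R|\le Ct_0^{9/10},\qquad|V_y|\le Ct_0^{9/20}.\]
Since $\nu(1-\rho)\le\eps\le t_0^{1/5}$, the identities \eqref{eq:D1} and $D_2V=\eps q$ yield
\[|DV|\le Ct_0^{13/20},\qquad\text{and so}\qquad |DV|^2/h\le Ct_0^{1/10}.\]
Next, $\cH\tilde x=e^yV-e^{y_0}-\rho\nu\sigma$ and $|\tilde x|\le t_0^{3/5}$, so $|\cH\tilde x^2|\le C$. Also $|\cH(V-V(z_0))^2|\le Ct_0$. These bounds show that $|\cH\chi|+|D\chi|^2\le C_1/h$ in $\cO$, with $C_1$ independent of $t_0$. So $\chi$ is a $(C_1/h)$-cutoff.

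\textbf{Step 2.} Let $F=-V_t-(e^{y_0}-t_0^{-2/5})q$. Then $\cN F=0$. By \eqref{eq:pen} and Step 1, in $\cO$,
\begin{align*}
F&=-\tfrac12(D_1^2+D_2^2)V-f(V)-\gamma V_y+\big(e^yV-e^{y_0}+t_0^{-2/5}-\rho\nu\sigma\big)q\\
&\le M-\lambda+\lambda V^n+Ct_0^{1/20}.
\end{align*}
Fix $A$ with $\frac A4\min(1,\lambda/2)^2\ge3C_1+\lambda$, and set $Z=F+A|DV|^2/h$. For small $t_0$ we have $Z+\lambda/2\le M+\lambda V^n$. Hence, where $Z>0$,
\[M^2\ge\tfrac12(Z+\lambda/2)^2-\lambda^2V^{n-1}.\]
By \eqref{eq:bern} and Step 1, at such points,
\[h\,\cN Z\le A\big(-M^2+Ct_0^{1/10}\big)\le-\frac A4(Z+\lambda/2)^2+A\lambda^2V^{n-1}.\]
Lemma \ref{lem:local}(i) now gives $F(z_0)\le Z(z_0)\le A\lambda/(nh)$.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:lower}
There is $t_1\in(0,T]$ with the following property. For each $t_0\in(0,t_1]$ there are $c_0,d>0$ and $\rho_0<1$ such that, for every $\rho\in[\rho_0,1)$, some point $(x_*,y_*)$ satisfies
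\begin{gather}
|x_*-x_c|+|t_0e^{y_*}-x_c|\le\tfrac12t_0^{1/5}\le\tfrac14x_c,\qquad v(x_*,y_*,t_0)=1,\label{eq:star}\\
v_x(x,y_*,t_0)\ge c_0\qquad\text{for }x_*-d\le x\le x_*-\eps^2 .\label{eq:lower}
\end{gather}
\end{lemma}
\begin{proof}
Fix a small $t_0$, and choose $\rho_0\ge0$ so that $\eps\le\frac12t_0^{1/5}$ for $\rho\ge\rho_0$.

\textbf{Step 1.} We find a point at which the noise direction supports the purchase region. Let $y_*$ minimize $\beta(y,t_0)-\rho x_cy$ over $\{y:t_0e^y\in J\}$, and let $x_*=\beta(y_*,t_0)$. On this interval, the function $t_0e^y-\rho x_cy$ has second derivative at least $x_c/2$, and it is minimal where $t_0e^y=\rho x_c$. Lemma \ref{lem:loc} therefore gives
\[|t_0e^{y_*}-\rho x_c|\le Ct_0^{9/40},\qquad |x_*-t_0e^{y_*}|\le t_0^{9/20}.\]
Since $1-\rho\le\eps^2/\nu^2$ and $9/40>1/5$, we obtain \eqref{eq:star}.

\textbf{Step 2.} We locate the purchase region for $t$ slightly less than $t_0$. From now on constants may depend on $t_0$, and $n$ is large depending on $t_0$ and $\rho$. Write
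\[Q_d=\{|x-x_*|\le d,\ |y-y_*|\le d,\ t_0-d\le t\le t_0\}.\]
By \eqref{eq:star} and Lemmas \ref{lem:equi} and \ref{lem:limit}, there is $d_1>0$, independent of $\rho$, such that every point of $Q_{d_1}$ satisfies the hypotheses of Lemma \ref{lem:speed} and
\[e^{y_*}-1\le e^yV\le e^y\le e^{y_*}+1 .\]
Consider the curves $dx/dt=e^y-t^{-2/5}$ with $y$ fixed. Choose $d>0$ so that those starting in $Q_{2d}$ stay in $Q_{d_1}$ until $t=t_0$. Integrating Lemma \ref{lem:speed} and letting $n\to\infty$, we see that $v$ is nondecreasing along them. So if $z\in Q_{2d}$ and $v(z)=1$, then
\[x+\big(e^{y_*}+1-t_0^{-2/5}\big)(t_0-t)\ge\beta(y,t_0)\ge x_*+\rho x_c(y-y_*).\]
In other words,
\begin{equation}\label{eq:half}
v<1\ \text{ in }Q_{2d}\cap\{\ell<0\},\qquad
\ell:=x-x_*-\rho x_c(y-y_*)+\big(e^{y_*}+1-t_0^{-2/5}\big)(t_0-t).
\end{equation}

\textbf{Step 3.} We show that the diffusion avoids the purchase region with probability bounded below. We have $D_1\ell=0$ and $D_2\ell=\eps$. In $Q_{2d}$, since $t_0$ is small,
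\[\cH\ell=t_0^{-2/5}-1+e^yV-e^{y_*}-\rho\nu\sigma+\rho\gamma x_c\ge1 .\]
Start $\hat z$ from $z=(x,y_*,t_0)$ with $x_*-d\le x\le x_*-\eps^2$. Until it leaves $Q_{2d}$,
\[\ell(\hat z_\theta)\le-\eps^2-\theta+\eps W^2_\theta .\]
The right side ever reaches $-\eps^2/2$ with probability $e^{-1}$. The coefficients of $\hat z$ are uniformly bounded in $Q_{2d}$. So there is $d'\in(0,d)$, independent of $\rho$, $n$ and $x$, such that $\hat z$ leaves $Q_{2d}$ before time $d'$ with probability at most $\frac14$. Let $\vartheta$ be the minimum of $d'$ and the exit time from the compact set $Q_{2d}\cap\{\ell\le-\eps^2/2\}$. Then
\[\PP(\vartheta=d')\ge1-e^{-1}-\tfrac14\ge\tfrac13 .\]

By \eqref{eq:half}, $nV^{n-1}\to0$ uniformly on that compact set. For large $n$ we therefore have $f(V)\ge\lambda/2$ and $\kappa\le C$ on it, with $C$ independent of $\rho$. The second identity in \eqref{eq:FK} gives $\E w(\hat z_\vartheta)\ge\lambda d'/6$. All the sets $Q_{2d}$ lie in one compact subset of $Q$, so \eqref{eq:pos} with $\eta=\lambda d'/12$ gives $\E q(\hat z_\vartheta)\ge c$. The first identity in \eqref{eq:FK} then yields
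\[q(z)\ge ce^{-Cd'}=:c_0 .\]
Finally, $q=D_2V/\eps\to v_x$ as $n\to\infty$, which proves \eqref{eq:lower}.
\end{proof}

\begin{theorem}[Failure of smooth fit]\label{thm:kink}
Let $\rho=1$, and let $t_1$ be as in Lemma \ref{lem:lower}. For every $t\in(0,t_1]$ there are $c,d>0$, depending on $t$, and a point $(x_*,s_*)$ with
\[\Big|x_*-\frac\nu\sigma\Big|+\Big|\frac{ts_*}m-\frac\nu\sigma\Big|\le t^{1/5},\]
such that
\[p_x(x,s_*,t)=s_*\quad\text{for }x\ge x_*,\qquad
p_x(x,s_*,t)\le s_*-c\,(x_*-x)\quad\text{for }x_*-d\le x\le x_* .\]
In particular $p_{xx}(x_*,s_*,t)$ does not exist, and \eqref{eq:hjb} has no classical solution for any $T>0$.
\end{theorem}
\begin{proof}
Let $\rho\uparrow1$ along a sequence for which the points $(x_*,y_*)$ of Lemma \ref{lem:lower} converge. Integrate \eqref{eq:lower} in $x$ and use the continuity of $v$ in $\rho$. At the limit point, the function $v$ for $\rho=1$ satisfies
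\[v(x_*,y_*,t)=1,\qquad v(x,y_*,t)\le1-c_0(x_*-x)\quad\text{for }x_*-d\le x\le x_* .\]
Take $s_*=me^{y_*}$ and recall that $p_x=sv$. A classical solution would equal $u$ by Lemma \ref{lem:limit}, so none exists.
\end{proof}

The same lower bound determines how fast the regularity in Theorem \ref{thm:exist} deteriorates.

\begin{theorem}[Sharp rate]\label{thm:rate}
Fix $t\in(0,t_1]$ and $\alpha\in(0,1]$. There are $c,C>0$, depending on $t$, such that for all $\rho<1$ sufficiently close to $1$,
\[\frac c{(1-\rho)^\alpha}\le
\sup_{ts/m\in J}\ \sup_{\substack{x,x'\in J\\ x\ne x'}}\frac{|p_{xx}(x,s,t)-p_{xx}(x',s,t)|}{|x-x'|^\alpha}
\le\frac C{(1-\rho)^\alpha}.\]
\end{theorem}
\begin{proof}
We have $p_{xx}=sv_x$ and $\eps^2=\nu^2(1+\rho)(1-\rho)$. The function $v(\cdot,y_*,t)$ is $C^1$ and is maximal at $x_*$, so $v_x(x_*,y_*,t)=0$. Once $\eps^2\le\min(d,x_c/4)$, the points $x_*$ and $x_*-\eps^2$ lie in $J$, and $v_x(x_*-\eps^2,y_*,t)\ge c_0$ by \eqref{eq:lower}. This gives the lower bound. By \eqref{eq:grad} and Lemma \ref{lem:second},
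\[|v_x(x,y,t)-v_x(x',y,t)|\le C\min\big(1,\ \eps^{-2}|x-x'|\big)\le C\eps^{-2\alpha}|x-x'|^\alpha\]
on the set in question, which gives the upper bound.
\end{proof}

\section{Concluding remarks}
For the abatement and purchasing model of \cite{CDHL}, with positive parameters and $\mu>r$, we have shown that a classical solution exists exactly when the correlation is less than one. The marginal cost and the free boundary remain locally Lipschitz for every correlation, but at correlation one the marginal cost is not differentiable. A verification theorem that assumes a classical solution therefore cannot cover the case in which a single shock raises both emissions and prices. The kinks constructed here occur near maturity, at excess emissions close to $\nu/\sigma$ and prices asymptotic to $m\nu/(\sigma t)$. We have not determined the size of the jump of $p_{xx}$, or whether a kink is present at every time to maturity.

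\begin{thebibliography}{99}\small
\bibitem{BBP} J. Berestycki, \'E. Brunet and S. Penington, \emph{Global existence for a free boundary problem of Fisher--KPP type}, Nonlinearity 32 (2019).
\bibitem{BDM} A. Blanchet, J. Dolbeault and R. Monneau, \emph{On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients}, J. Math. Pures Appl. 85 (2006).
\bibitem{Bo} D. Bowman, \emph{Hypoelliptic regularization in the obstacle problem for the Kolmogorov operator}, arXiv:2501.14146.
\bibitem{Ca} L. A. Caffarelli, \emph{The obstacle problem revisited}, J. Fourier Anal. Appl. 4 (1998).
\bibitem{CDET} R. Carmona, F. Delarue, G.-E. Espinosa and N. Touzi, \emph{Singular forward-backward stochastic differential equations and emissions derivatives}, Ann. Appl. Probab. 23 (2013).
\bibitem{CDHL} X. Chen, Y. Dong, W. Huang and J. Liang, \emph{Optimal carbon emission control with allowances purchasing}, arXiv:2407.08477.
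\bibitem{CQ} X. Chen and S. Qian, \emph{Regularity of concave singular control value functions}, arXiv:2609.23028.
\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. 27 (1992).
\bibitem{DFM} T. De Angelis, G. Ferrari and J. Moriarty, \emph{A nonconvex singular stochastic control problem and its related optimal stopping boundaries}, SIAM J. Control Optim. 53 (2015).
\bibitem{DP} T. De Angelis and G. Peskir, \emph{Global $C^1$ regularity of the value function in optimal stopping problems}, Ann. Appl. Probab. 30 (2020).
\bibitem{FFRR} S. Federico, G. Ferrari, F. Riedel and M. R\"ockner, \emph{Variational inequalities and smooth-fit principle for singular stochastic control problems in Hilbert spaces}, arXiv:2406.07242.
\bibitem{FP} S. Federico and H. Pham, \emph{Characterization of the optimal boundaries in reversible investment problems}, SIAM J. Control Optim. 52 (2014).
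\bibitem{FNPP} M. Frentz, K. Nystr\"om, A. Pascucci and S. Polidoro, \emph{Optimal regularity in the obstacle problem for Kolmogorov operators related to American Asian options}, Math. Ann. 347 (2010).
\bibitem{GT} X. Guo and P. Tomecek, \emph{A class of singular control problems and the smooth fit principle}, SIAM J. Control Optim. 47 (2009).
\bibitem{JKO} J. Jeon, T. Kim and J. Oh, \emph{Kolmogorov obstacle problems: Euclidean free boundary regularity under a cone condition}, arXiv:2611.09428.
\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{Ny} K. Nystr\"om, \emph{Higher regularity of regular free boundaries for the Kolmogorov obstacle problem}, arXiv:2609.29676.
\bibitem{SS1} H. M. Soner and S. E. Shreve, \emph{Regularity of the value function for a two-dimensional singular stochastic control problem}, SIAM J. Control Optim. 27 (1989).
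\bibitem{SS2} H. M. Soner and S. E. Shreve, \emph{A free boundary problem related to singular stochastic control: the parabolic case}, Comm. Partial Differential Equations 16 (1991).
\end{thebibliography}

\end{document}
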